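# A cubic law for the Information divergence rates of distant sequences on a star tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much $k$ unaligned sequences reveal about their evolution parameters in the multiple-hidden i.i.d. model. The tree is a star with unit branches. Indels follow the TKF91 process with equal insertion and deletion rates $\lambda$, lying in a fixed compact subset of $(0,\infty)$. Substitutions follow the Felsenstein81 process with known frequencies and rate $\alpha$, lying in an interval of fixed length. For $2\le k=O(e^{2\alpha})$ we bound both Information divergence rates below by a constant times $k^3e^{-8\alpha}$ times the squared distance between the parameters. This order is attained near the true parameter and at unit distance from it. The joint likelihood is therefore more discriminating, by a factor of order $k$, than the product of all pairwise likelihoods. In the same range, the minimax quadratic risk has exact order $e^{8\alpha}/(nk^3)$ once the ancestral length $n$ exceeds a constant times $e^{8\alpha}/k^2$. The cubic growth cannot continue for $k\gg e^{2\alpha}$.

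## 1 Introduction

Statistical alignment estimates evolution parameters by summing the probability of the observed sequences over all their possible homologies. The approach was developed for two sequences by Thorne *et al.* (1991), whose indel model is known as TKF91. Its asymptotic study was started by Arribas-Gil *et al.* (2006). For $k$ sequences, Arribas-Gil (2009) introduced the multiple-hidden i.i.d. model and proved the existence of two Information divergence rates. That work shows that the rates are positive when the letter frequencies are misspecified. The indel rate and the substitution rate are examined there only through simulations on a 3-star tree.

Other results on the TKF91 model concern different observations. Thatte (2006) starts from a given alignment, Fan *et al.* (2020) from the sequence lengths, and Xue *et al.* (2024) from the law of the leaves or from independent replicates. Daskalakis and Roch (2013) reconstruct trees under a related indel model by comparing letter counts in blocks.

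The closest quantitative results concern the deletion channel. Jeong and Pernice (2026) proved that a uniform input and its output have a positive mutual information rate. Sun (2026) found the order of this rate at high deletion probability, using coarse blocks for the lower bound and a second moment for the upper bound. We use both devices. These results compare a related pair with an independent pair. To our knowledge, the order of the divergence between two nearby evolution parameters, and its dependence on $k$, have not been determined.

The dependence on $k$ matters because the cost of the standard algorithms for the joint likelihood is exponential in $k$, and one would like to know what this cost buys. If the homologies of distant sequences are known, their information on the substitution rate is to first order a sum over pairs. We show that this fails when the homologies are hidden. For the parametrization simulated by Arribas-Gil (2009), with the indel rate in a fixed compact interval and $k=O(e^{2\alpha})$, the information grows as $k^3$.

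In Section 2 we describe the model and recall the two likelihoods.

In Section 3 we state the results and compare $k$ sequences with two.

In Section 4 we prove the upper bounds, by reducing the information in $k$ branches to the information in one.

In Section 5 we prove the lower bound. We first separate distant parameters in a suitable edit distance, and then use the evolution process itself to pass to nearby parameters.

In Section 6 we derive the minimax risk. We close with a discussion.

## 2 The model on a star tree

### 2.1 Indels and substitutions

Let $\mathcal A$ be a finite alphabet with at least two letters, and let $\nu$ be a known positive distribution on it. The parameter is $\theta=(\lambda,\alpha)\in(0,\infty)^2$. We write
$$\kappa=\frac1{1+\lambda},\qquad r=e^{-\lambda-\alpha},\qquad p=\frac r\kappa\le e^{-\alpha}.$$

The ancestral letters $R_1,R_2,\dots$ are i.i.d. with law $\nu$. Independently for each site $u$ and each branch $i\le k$, the letter $R_u$ is replaced by a word whose length $L^i_u$ has law
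$$\pi_\lambda(0)=1-\kappa,\qquad \pi_\lambda(l)=\kappa^2(1-\kappa)^{l-1}\quad(l\ge1).$$
The first letter of a nonempty word is called its *head*. The head is a copy of $R_u$ with probability $p$. Every letter that is not a copy is an independent draw from $\nu$.

This is the model simulated in Section 6 of Arribas-Gil (2009). Indeed, given $L^i_u=l\ge1$, the ancestral residue survives with probability $e^{-\lambda}/\kappa$. It then escapes the substitution process of Felsenstein (1981) with probability $e^{-\alpha}$.

The lengths have mean $1$ and variance $2\lambda$, and
$$M_\lambda(\zeta):=\sum_l\pi_\lambda(l)e^{\zeta(l-1)}=1+\frac{\lambda(e^\zeta-1)^2}{e^\zeta\,(1-\lambda(e^\zeta-1))}.\tag{1}$$
Concatenating the words of branch $i$ gives an infinite sequence $X^i$. We put $Z^i_n=\sum_{u\le n}L^i_u$, $Z_n=(Z_n^i)_{i\le k}$ and $s^i_u=Z^i_{u-1}+1$. When $L_u^i\ge1$, the head of site $u$ is at position $s^i_u$. The family of all the lengths is denoted by $L$.

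### 2.2 The two likelihoods

We observe $\mathbb X_n=(X^i_{1:Z^i_n})_{i\le k}$, whose law is denoted by $P^n_\theta$. Alignment algorithms do not know $n$, and use
$$Q_\theta(x)=\mathbb P_\theta(\exists m\ge1:\ \mathbb X_m=x).$$
Let $\theta_0$ be the true parameter, with probability $\mathbb P_0$ and expectation $\mathbb E_0$. By Theorem 1 of Arribas-Gil (2009), $n^{-1}\log P^n_\theta(\mathbb X_n)$ and $n^{-1}\log Q_\theta(\mathbb X_n)$ converge, $\mathbb P_0$-almost surely and in $\mathbb L_1$, to constants $\ell(\theta)$ and $w(\theta)$. The Information divergence rates are
$$D(\theta|\theta_0)=w(\theta_0)-w(\theta),\qquad D^*(\theta|\theta_0)=\ell(\theta_0)-\ell(\theta).$$

We have $Q_\theta\ge P^n_\theta$. Also, $Q_\theta$ gives mass at most one to the tuples with prescribed lengths. Hence $Q_{\theta_0}/P^n_{\theta_0}$ has expectation at most $(2n+1)^k$ on the event $\{\max_iZ^i_n\le2n\}$. It follows that $w(\theta_0)=\ell(\theta_0)$, and
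$$D(\theta|\theta_0)=\lim_n\frac1n\log\frac{P^n_{\theta_0}(\mathbb X_n)}{Q_\theta(\mathbb X_n)}\ \le\ D^*(\theta|\theta_0)=\inf_n\frac1n\mathrm{KL}(P^n_{\theta_0}\|P^n_\theta).\tag{2}$$
The last equality holds by subadditivity, since $\mathbb X_{n+n'}$ is the concatenation of independent copies of $\mathbb X_n$ and $\mathbb X_{n'}$.

We shall also use the *semigroup property*. If every letter of $\mathbb X_n\sim P^n_\theta$ evolves once more, independently, with parameter $v\in[0,\infty)^2$, the result has law $P^n_{\theta+v}$. To check this, consider the generating function of the length of a word, and its restriction to the event that the head is a copy:
$$G_\theta(z)=1+\frac{z-1}{1-\lambda(z-1)},\qquad G^c_\theta(z)=\frac{rz}{1-\lambda(z-1)}.$$
They satisfy $G_\theta\circ G_v=G_{\theta+v}$ and $G^c_v\cdot(G^c_\theta\circ G_v)/G_v=G^c_{\theta+v}$. A copy of a copy is still a head, and all other letters are still independent with law $\nu$.

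## 3 The order of the Information divergence rates

### 3.1 Main results

Fix $K\ge2$. For $a>0$ and $k\ge2$, define
$$\Theta_a=[1/K,K]\times[a,a+K],\qquad g=\min(ke^{-4a},Ke^{-2a}),\qquad \Psi=kg^2.$$
Thus
$$\Psi=k^3e^{-8a}\quad\text{if }k\le Ke^{2a},\qquad\qquad \Psi=K^2ke^{-4a}\quad\text{otherwise}.$$
Throughout, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise they depend only on $K$ and $\nu$, and never on $a$, $k$ or $n$.

**Theorem 1.** *Let $a>0$, $k\ge2$ and $\theta,\theta_0\in\Theta_a$.*

*i) If $k\le Ke^{2a}$, then*
$$D^*(\theta|\theta_0)\ge D(\theta|\theta_0)\ge c\,k^3e^{-8a}\,|\theta-\theta_0|^2.$$

*ii) For every $k$,*
$$D^*(\theta|\theta_0)\le C\Psi\qquad\text{and}\qquad\limsup_{\theta\to\theta_0}\frac{D^*(\theta|\theta_0)}{|\theta-\theta_0|^2}\le C\Psi.$$

Any fixed $k$ and any two parameters satisfy the assumptions of i) for suitable $K$ and $a$. So the divergence property holds on all of $(0,\infty)^2$, as the simulations of Arribas-Gil (2009) suggested. Part ii) shows that neither the order of the lower bound nor the order of its range in $k$ can be improved.

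**Theorem 2.** *Let $2\le k\le Ke^{2a}$ and $n\ge Ce^{8a}/k^2$. On $\Theta_a$, both eigenvalues of the Fisher information matrix of $\mathbb X_n$ lie between $cn\Psi$ and $Cn\Psi$. Moreover,*
$$c\,\frac{e^{8a}}{nk^3}\ \le\ \inf_{\hat\theta}\sup_{\theta\in\Theta_a}\mathbb E_\theta|\hat\theta(\mathbb X_n)-\theta|^2\ \le\ C\,\frac{e^{8a}}{nk^3}.$$
*The lower bound allows the estimator to know $n$. The upper bound is attained by an estimator that reads only the first $\lfloor n/2\rfloor$ letters of each sequence, and it remains valid for every ancestral length larger than $n$.*

### 3.2 Comparison with two sequences

Write $D_k$ for the rate $D$ with $k$ sequences. The product of all pairwise likelihoods has divergence rate $\binom k2D_2$. Applying Theorem 1 to $k$ sequences and to two gives the following.

**Corollary 1.** *Let $2\le k\le Ke^{2a}$, and let $\theta\ne\theta_0$ lie in $\Theta_a$. If $\theta$ is close enough to $\theta_0$, or if $|\theta-\theta_0|\ge1$, then*
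$$ck\le\frac{D_k(\theta|\theta_0)}{\binom k2D_2(\theta|\theta_0)}\le Ck.$$
*The same holds for $D^*$. The neighborhood of $\theta_0$ may depend on $k$ and $\theta_0$.*

**Remark 1.** This gain is due to the homologies being hidden. With respect to the product of the laws $\nu$, the letters of a known homologous column have density
$$1+e^{-2\alpha}\sum_{i<i'}\Big(\frac{\mathbf 1\{x^i=x^{i'}\}}{\nu(x^i)}-1\Big)+O(e^{-3\alpha}),$$
a polynomial in $e^{-\alpha}$. The terms of the sum are orthogonal. So for fixed $k$ and $\alpha\to\infty$, the information of the column on $\alpha$ is equivalent to the sum of the pairwise informations.

The following heuristic explains the scales in the proofs. Comparing the letter counts of a block with those of the matching blocks in the other sequences gives evidence of order $g$. A sequence drifts by $h$ positions in $h^2$ sites, that is, in $h$ blocks of length $h$. It can therefore be followed with precision $h\approx1/g$. Each sequence then contributes one unit of information every $g^{-2}$ sites, for a total rate $kg^2$.

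## 4 Upper bounds

### 4.1 One branch against the others

Let $\Theta_a^\delta$ be the set of points of $\mathbb C^2$ within distance $\delta$ of $\Theta_a$, where $\delta>0$ is small and depends only on $K$. At its real points we have $\lambda>0$ and $p<1$, so Section 2.1 still defines a model there. On all of $\Theta_a^\delta$ we have $|p|\le Ce^{-a}$.

Give the branches $2,\dots,k$ a real parameter in $\Theta^\delta_a$. Let $Y_u$ be the list of the $k-1$ words that descend from site $u$ on these branches, and let $Y=(Y_u)_{u\le n}$. Let $\mu$ be the product of the law of $Y$ and the law of an i.i.d. sequence $x_1,x_2,\dots$ drawn from $\nu$. The function
$$f(y,x)=\frac{\mathbb P(R_u=x\mid Y_u=y)}{\nu(x)}-1$$
is centered in each argument under $\mu$.

Let $\chi^2$ be its second moment, which is at most $|\mathcal A|$. By Pinsker's inequality, $\chi^2$ is at most a constant times the mutual information of $R_u$ and $Y_u$. The words are independent given $R_u$, and each has mutual information at most $Ce^{-2a}$ with $R_u$. Hence $\chi^2\le Cke^{-2a}$, and
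$$|p|^2\chi^2\le Cg\quad\text{on }\Theta_a^\delta.\tag{3}$$

Now give the first branch the parameter $\theta$. On the event $\{Z^1_n=z\}$, the pair $(Y,X^1_{1:z})$ has the following density with respect to $\mu$:
$$\Lambda_z(\theta)=\sum_{l_1+\dots+l_n=z}\ \prod_{u}\pi_\lambda(l_u)\prod_{u:\,l_u\ge1}\big(1+pf(Y_u,x_{l_1+\dots+l_{u-1}+1})\big).$$
This expression is holomorphic in $\theta$.

**Lemma 1.** *For $\theta\in\Theta^\delta_a$ and $n\ge1$, we have $\sum_z\|\Lambda_z(\theta)\|_{\mathbb L_2(\mu)}\le Ce^{Cg^2n}$.*

**Proof.** Expand $\Lambda_z$ in the products $\prod_{j=1}^qf(Y_{u_j},x_{s_j})$, where $u_1<\dots<u_q$ and $s_1<\dots<s_q$. Two distinct products are orthogonal, because some variable occurs in only one of them. Each product has squared norm $\chi^{2q}$.

Put $u_0=s_0=0$, $u_{q+1}=n+1$ and $s_{q+1}=z+1$. Let $v_j=u_{j+1}-u_j$ and $y_j=s_{j+1}-s_j$. The coefficient of the product is
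$$p^q\,\pi_\lambda^{*(v_0-1)}(y_0-1)\prod_{j=1}^q\big(\pi_\lambda^+*\pi_\lambda^{*(v_j-1)}\big)(y_j),\tag{4}$$
where $\pi_\lambda^+$ is the restriction of $\pi_\lambda$ to the positive integers.

If $\delta$ is small enough, then
$$|M_\lambda(t+\mathrm i\xi)|\le e^{Ct^2-c\xi^2}\qquad(|t|\le\delta,\ |\xi|\le\pi).$$
For small $\xi$ this follows from (1), which gives $\log M_\lambda(\zeta)=\lambda\zeta^2+O(|\zeta|^3)$. For the other values of $\xi$ it follows by continuity, since $|M_\lambda(\mathrm i\xi)|<1$ for real $\lambda$.

Multiply the squared modulus of the $j$th convolution in (4) by $e^{2t(y_j-v_j)}$, and sum over $y_j$. By Parseval's identity the result is at most
$$C\int_{-\pi}^{\pi}|M_\lambda(t+\mathrm i\xi)|^{2(v_j-1)}d\xi\le Ce^{Ct^2v_j}v_j^{-1/2}.$$
Since $\sum_j(y_j-v_j)=z-n$, (3) gives
$$\sum_ze^{2t(z-n)}\|\Lambda_z\|^2\le Ce^{Ct^2n}\sum_{q\ge0}(Cg)^q\sum_{v_0+\dots+v_q=n+1}\ \prod_jv_j^{-1/2}.$$
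Some $v_j$ is at least $n/(q+1)$, and the others sum to at most $n$. For every $\beta>0$ the inner sum is therefore at most
$$(q+1)^{3/2}n^{-1/2}e^{\beta n}\Big(\sum_{v\ge1}e^{-\beta v}v^{-1/2}\Big)^q\le(q+1)^{3/2}n^{-1/2}e^{\beta n}(4/\beta)^{q/2}.$$
Take for $\beta$ a large multiple of $g^2$, and take $t=\pm\delta/\sqrt n$. We obtain
$$\sum_z\cosh\big(2\delta(z-n)/\sqrt n\big)\|\Lambda_z\|^2\le Cn^{-1/2}e^{Cg^2n}.$$
The reciprocals of these weights sum to at most $C\sqrt n$, and the Cauchy–Schwarz inequality concludes the proof. $\square$

### 4.2 From one branch to all branches

**Lemma 2.** *On $\Theta_a$, the Fisher information of $\mathbb X_n$ in any unit direction is at most $Ck(1+ng^2)$.*

**Proof.** Information is subadditive under concatenation, so we may assume that $n\le\lceil g^{-2}\rceil$. In this proof $X^i$ denotes the observed finite word. Let $\sigma_i$ be the derivative of $\log\mathbb P_\theta(X^i\mid R)$ in the chosen direction $v$, and put $S_i=\mathbb E[\sigma_i\mid X^1,\dots,X^k]$. The information is $\mathcal I_k=\mathbb E(\sum_iS_i)^2$. Put also $\mathcal J_k=\mathbb ES_1^2$. Both quantities are nondecreasing in $k$.

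Let $A_1$ be the conditional expectation of $\sigma_1$ given all the words except $X^2$. Let $A_2$ be that of $\sigma_2$ given all the words except $X^1$. Each $\sigma_i$ is centered given $R$ and the other words, so $\mathbb EA_1S_2=\mathbb ES_1A_2=0$. Given $R,X^3,\dots,X^k$, the variables $A_1$ and $A_2$ are i.i.d., so $\mathbb EA_1A_2\ge0$. Consequently
$$\mathbb ES_1S_2=\mathbb E(S_1-A_1)(S_2-A_2)-\mathbb EA_1A_2\le\mathbb E(S_1-A_1)^2=\mathcal J_k-\mathcal J_{k-1}.$$
Thus $\mathcal I_k\le k\mathcal J_k+k^2(\mathcal J_k-\mathcal J_{k-1})$ for every $k\ge2$. Some $j\in(k,2k]$ satisfies $\mathcal J_j-\mathcal J_{j-1}\le\mathcal J_{2k}/k$, and hence
$$\mathcal I_k\le\mathcal I_j\le6k\,\mathcal J_{2k}.\tag{5}$$

It remains to show that $\mathcal J_{2k}\le C$. We use Section 4.1 with $2k$ branches, which at most doubles $g$. Fix $z$, $Y$ and $x$, and put $F(s)=\Lambda_z(\theta+sv)$. Let $\bar F$ be the mean of $|F|$ on the circle $|s|=\delta$. By Cauchy's formula, $|F'(0)|\le C\bar F$, and $|F''(s)|\le C\bar F$ for $|s|\le\delta/2$.

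We now use positivity, as in the inequality of Glaeser (1963). For a large constant $C'$ and real $|s|\le\delta/2$,
$$0\le F(s)\le F(0)+sF'(0)+C'\bar Fs^2.$$
The choice $s=-F'(0)/(2C'\bar F)$ is admissible, and gives $F'(0)^2/F(0)\le4C'\bar F$. The other words are functions of $Y$, so Lemma 1 yields
$$\mathcal J_{2k}\le\mathbb E\big(\mathbb E[\sigma_1\mid Y,X^1]^2\big)=\sum_z\int\frac{F'(0)^2}{F(0)}\,d\mu\le C\sum_z\int\bar F\,d\mu\le C.\qquad\square$$

**Proof of Theorem 1 ii).** Fix $n=\lceil g^{-2}\rceil$. As $\theta\to\theta_0$, $\mathrm{KL}(P^n_{\theta_0}\|P^n_\theta)$ equals half the Fisher quadratic form at $\theta-\theta_0$, plus $o(|\theta-\theta_0|^2)$. The expansion is justified because, near $\theta_0$, the first three derivatives of $\log P^n_\theta(x)$ are bounded by a polynomial in the total length of $x$. The bound on the limit superior now follows from (2) and Lemma 2.

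We turn to the first bound, with $n$ arbitrary. For $z\in\mathbb N^k$, let $U_z$ be the law of $k$ independent words of lengths $z$ with i.i.d. letters from $\nu$. For real $\vartheta\in\Theta^\delta_a$ put
$$\mathcal K_\vartheta(z)=\mathrm{KL}\big(P^n_\vartheta(\cdot\mid Z_n=z)\,\|\,U_z\big).$$
Apply the chain rule over the branches. The $i$th term can only increase if we condition on the variables $Y$ formed from all the other branches. It is therefore at most the divergence from $\mu$ of the law of $(Y,X^i_{1:z_i})$ given $Z_n=z$. That law has density at most $\Lambda_{z_i}/\mathbb P_\vartheta(Z_n=z)$. A divergence is at most the logarithm of the squared $\mathbb L_2$ norm of the density, so Lemma 1 gives
$$\mathcal K_\vartheta(z)\le k\big(C+Cg^2n-2\log\mathbb P_\vartheta(Z_n=z)\big).\tag{6}$$

Let $\theta'=(\lambda,\alpha-\delta)$, and let $F>0$ be the density of $P^n_{\theta'}(\cdot\mid Z_n=z)$ with respect to $U_z$. The corresponding density for $\theta$ is $\mathsf NF$, where $\mathsf N$ redraws each letter independently with probability $1-e^{-\delta}$. Put $b=\tanh(\delta/2)$, so that $(1+b)/(1-b)=e^\delta$. Reverse hypercontractivity (Mossel *et al.*, 2013, Corollary 1.11) states that, for every positive $F$,
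$$U_z\big((\mathsf NF)^{-b}\big)^{-1/b}\ge U_z(F^b)^{1/b}.$$
By the variational formula for the divergence, and then Jensen's inequality,
$$-b\,\mathbb E_0[\log\mathsf NF\mid Z_n=z]\le\mathcal K_{\theta_0}(z)-\log U_z(F^b)\le\mathcal K_{\theta_0}(z)+\mathcal K_{\theta'}(z).$$
So the divergence between the conditional laws under $\theta_0$ and $\theta$ is at most $C(\mathcal K_{\theta_0}(z)+\mathcal K_{\theta'}(z))$.

Finally, $\mathbb P_\vartheta(Z^i_n=z_i)\ge cn^{-1/2}e^{-C|z_i-n|}$. To see this, use one long word or $n-z_i$ empty words, and apply the local limit theorem at the mean to the remaining sites. Therefore, for fixed $k$, the terms $\log\mathbb P_\vartheta(Z_n=z)$ have mean $O(\sqrt n)$ under $\mathbb P_0$. So does the log-likelihood ratio of the lengths. Averaging (6) gives $\mathrm{KL}(P^n_{\theta_0}\|P^n_\theta)\le Ckg^2n+o(n)$. $\square$

## 5 The lower bound

From now on $k\le Ke^{2a}$. Then $g=ke^{-4a}$ and $kg\le K^2$. Also $kp^2\le K$ whenever $\alpha\ge a$. We set
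$$h=\lceil H/g\rceil,\qquad\tau=h^2,$$
where $H\ge K^2$ is a large constant, to be fixed in Lemma 5. Note that $h\ge Hk/K^2\ge k$ and $h\le2H/g$.

### 5.1 An edit distance

We allow the following moves on each word of a $k$-tuple.

* (a) Change one letter, at cost $1$.
* (b) Overwrite at most $\tau$ consecutive letters without changing the length, or insert or delete at most $h$ consecutive letters, at cost $h$.
* (c) Append or remove one letter at the right end, at cost $1/h$.

Let $d(x,x')$ be the least total cost of transforming $x$ into $x'$. Let $W_n(\theta,\theta')$ be the infimum of $\mathbb E\,d$ over all couplings of $P^n_\theta$ and $P^n_{\theta'}$. Bounding a divergence below by such a distance is the method of Marton (1996). We use it in its dual form, as a concentration inequality.

**Lemma 3.** *i) Let $\alpha\ge a$. Suppose that, given $L$, the variable $F$ is a function of $N$ letters, and changes by at most one when one letter is changed. Then for all real $t$,*
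$$\log\mathbb E_\theta\big[e^{t(F-\mathbb E_\theta[F|L])}\mid L\big]\le Kt^2N.$$

*ii) Let $\theta\in\Theta_a$ and $n\ge\tau$, and let $F=F(\mathbb X_n)$ be $1$-Lipschitz for $d$. Then $\operatorname{Var}_\theta F\le Ckn$ and, for $0\le\eta\le1$,*
$$\mathbb P_\theta\big(|F-\mathbb E_\theta F|\ge\eta kn/h\big)\le2\exp(-c\eta^2kn/h^2).$$

**Proof.** i) Group together the heads of each ancestral site, and let every other letter form a group by itself. Given $L$, the groups are independent. The increment of the Doob martingale at a group of $N'\le k$ letters is a $1$-Lipschitz function of those letters. Given the ancestral letter they are independent. Changing the ancestral letter changes the conditional mean by at most $N'p$. By the bounded differences inequality and Hoeffding's lemma, the logarithmic moment generating function of the increment is at most
$$t^2(N'+N'^2p^2)/8\le Kt^2N'.$$
Summing over the groups proves i).

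ii) Cut $\{1,\dots,n\}$ into $\lceil n/\tau\rceil$ intervals of at most $\tau$ sites. Change the lengths on one branch in an interval of $\tau'$ sites, so that their sum goes from $z$ to $z'$. The letters can be coupled to agree outside the descendants of this interval on this branch. So $\mathbb E[F|L]$ changes by at most
$$h\lceil z/\tau\rceil+h\lceil|z-z'|/h\rceil\le3h+2|z-\tau'|+|z'-\tau'|.$$
The corresponding martingale increment is thus bounded by $Ch+2|z-\tau'|$. By (1), $\mathbb E\exp(c|z-\tau'|/h)\le C$. Hence, for $|t|\le c/h$,
$$\log\mathbb Ee^{t(\mathbb E[F|L]-\mathbb EF)}\le Ct^2h^2k\lceil n/\tau\rceil\le Ct^2kn.$$
In the same range, $\mathbb E\exp(2Kt^2\sum_iZ^i_n)\le e^{Ct^2kn}$. Part i) and the Cauchy–Schwarz inequality now give $\log\mathbb Ee^{t(F-\mathbb EF)}\le Ct^2kn$ for $|t|\le c/h$. Both claims follow. $\square$

### 5.2 Distant parameters

**Lemma 4.** *For every $\bar\lambda\ge1$ there is an integer $m=m(\bar\lambda)$ with the following property. Let $K'\ge K$, and let $H$ be large enough in terms of $\bar\lambda,K',K$ and $\nu$. Let $\theta_1,\theta_2\in[1/K,K']\times[a,a+K']$ with $\lambda_1\le\bar\lambda$. Suppose that either*
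$$\text{(A)}\quad r_2^2\le\tfrac34r_1^2,\qquad\text{or}\qquad\text{(B)}\quad r_2^2\le\tfrac43r_1^2\ \text{ and }\ \lambda_2\ge m^5.$$
*Then $W_n(\theta_1,\theta_2)\ge kn/(3mh)$ for all $n\ge m\tau$.*

**Proof.** Here the constants may depend on $\bar\lambda$, $K$ and $\nu$, but not on $m$, $K'$ or $H$. We choose $m$ large, and then $H$ large. Put
$$b=mh,\qquad B=\lfloor\tau/b\rfloor-1,\qquad J=\lfloor n/\tau\rfloor\ge m,\qquad C_1=60\sqrt{\bar\lambda}.$$

*Step 1: coarse alignments and their scores.* A coarse alignment $\gamma$ of a $k$-tuple $x$ consists of a set $G$ of pairs $(i,j)$ and of integer offsets $o^i_j$, for $1\le i\le k$ and $0\le j<J$. The offsets must satisfy
$$\sum_{i,j}|o^i_j-o^i_{j-1}|\le(C_1+2)kJh,\qquad o^i_{-1}=0.\tag{7}$$
Each $(i,j)\in G$ defines a *window* $(j\tau+o^i_j,\ j\tau+o^i_j+Bb]$ of positions in $x^i$. We require that the windows of $x^i$ lie within this word, be disjoint, and occur in the order of $j$. Each window is cut into $B$ blocks of $b$ positions. The *column* $(j,l)$ is the union over $i$ of the $l$th blocks of the windows $(i,j)\in G$.

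For $y\in(\mathbb Z/h\mathbb Z)^{kJ}$, let $\Gamma_y(x)$ be the set of coarse alignments with $o\equiv y$ modulo $h$. It is nonempty, since $G$ may be empty. The increments in (7) lie in prescribed residue classes, so $|\Gamma_y(x)|\le e^{CkJ}$.

Choose $\phi:\mathcal A\to\mathbb R$ with $\nu(\phi)=0$ and $\nu(\phi^2)=1$. Put $\omega=(mkb)^{-1/2}$ and $\psi=e^{\mathrm i\omega\phi}/\nu(e^{\mathrm i\omega\phi})$. Then
$$\nu(\psi)=1,\qquad|\psi|\le e^{C\omega^2},\qquad|\psi-1|\le C\omega,\qquad\nu\big((\psi-1)^2\big)=-\omega^2+O(\omega^3).$$
Writing $\mathbb E_y$ for the uniform average over $y$, define
$$T(\gamma,x)=\frac1{n\binom k2\omega^2}\sum_{\text{columns }\mathcal C}\operatorname{Re}\Big(1-\prod_{(i,s)\in\mathcal C}\psi(x^i_s)\Big),\qquad T^*(x)=\mathbb E_y\max_{\gamma\in\Gamma_y(x)}T(\gamma,x).$$
A column has at most $kb$ letters, so the products are bounded. Changing one letter therefore changes $T$ by at most $\Delta=C/(nk^2\omega)$. Since $kh\ge He^{4a}$ and $r_1^2\ge e^{-2a-4K'}$,
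$$\Delta\,\frac{kn}h=\frac{Cm}{\sqrt{kh}}\le\frac{Cme^{4K'}}{\sqrt H}\,r_1^2.\tag{8}$$

*Step 2: the score measures accuracy.* Let $\gamma$ be a coarse alignment of $\mathbb X_n$. Let $U^{ii'}$ be the set of sites $u\le n$ for which $(i,s^i_u)$ and $(i',s^{i'}_u)$ lie in the same column. Let $A(\gamma)\in[0,1]$ be the average of $|U^{ii'}|/n$ over the pairs $i<i'$. We claim that under either parameter, with its own value of $r$, the inequality
$$\mathbb E_y\max_{\gamma\in\Gamma_y(\mathbb X_n)}\big|T(\gamma,\mathbb X_n)-r^2A(\gamma)\big|\le Cr_1^2/m\tag{9}$$
holds with probability at least $0.9$.

Condition on $L$, and let $N_u$ be the number of heads of site $u$ in a given column. The mean of the product over this column is
$$\prod_u\nu\big((1+p(\psi-1))^{N_u}\big)=\prod_u\Big(1-\tbinom{N_u}2p^2\omega^2\big(1+O(\omega+kp\omega)\big)\Big).$$
Here $\omega+kp\omega\le C/m$, and $\sum_u\binom{N_u}2p^2\omega^2\le k^2bp^2\omega^2\le K/m$. Consequently
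$$\mathbb E[T|L]=\big(1+O(1/m)\big)\frac{p^2}{n\binom k2}\sum_{i<i'}\#\{u\in U^{ii'}:L^i_uL^{i'}_u\ge1\}.\tag{10}$$

Partition $\{1,\dots,n\}$ into intervals $I$ of $h$ sites, the last one possibly shorter. For a given pair, let $N_I$ count the sites of $I$ with $L^i_uL^{i'}_u\ge1$. Each column contributes one interval to $U^{ii'}$, and there are at most $n/b$ columns. So at most $2n/b$ of the intervals $I$ are partly inside and partly outside $U^{ii'}$. For every $\gamma$, the count in (10) thus differs from $\kappa^2|U^{ii'}|$ by at most
$$2\kappa^2n/m+\sum_I\big|N_I-\kappa^2|I|\big|.$$
The last sum has mean at most $2n/\sqrt h$. For large $H$, its average over the pairs is at most $\kappa^2n/m$ with probability at least $0.95$. As $p\kappa=r$, we then have $|\mathbb E[T|L]-r^2A(\gamma)|\le Cr^2/m$ for all $\gamma$.

The score depends on at most $kn$ letters. By Lemma 3 i) and the bound on $|\Gamma_y|$,
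$$\mathbb E\max_{\gamma\in\Gamma_y}\big|T-\mathbb E[T|L]\big|\le C\Delta\sqrt{kn}\sqrt{kJ}\le C\Delta kn/h.$$
We average over $y$, and apply (8) and Markov's inequality with $H$ large. This proves (9).

*Step 3: under $\theta_2$ the score is small.* We claim that, with probability at least $0.85$,
$$T^*(\mathbb X_n)\le(3/4+C/m)\,r_1^2.\tag{11}$$
In case (A) this follows from (9). In case (B) it suffices to show that, with probability at least $0.95$, every coarse alignment has $A(\gamma)\le9/16$.

Put $l=\lfloor\tau/m\rfloor$. For a given pair, call $u\le n$ *slow* if
$$\big|(s^i_{u+l}-s^{i'}_{u+l})-(s^i_u-s^{i'}_u)\big|\le2b.$$
This difference is a sum of $l$ i.i.d. centered variables, each of variance $4\lambda_2\ge4m^5$. By the Berry–Esseen theorem, for large $H$ a site is slow with probability at most $1/m$. So with probability at least $0.95$, the average number of slow sites per pair is at most $20n/m$.

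Write $U=U^{ii'}$. At least $2|U|-n-l$ sites $u\in U$ have $u+l\in U$. Such a site is slow if $u$ and $u+l$ have the same window index $j$. This index is nondecreasing on $U$, so it changes at most $J$ times in each residue class modulo $l$. Hence at least $2|U|-n-l-lJ$ sites are slow. It follows that $2A(\gamma)-1\le22/m$, which is enough for large $m$.

*Step 4: under $\theta_1$ the score is large, even after editing.* We claim that, with probability at least $0.85$,
$$T^*(x')\ge(1-C/m)\,r_1^2\quad\text{for every }x'\text{ with }d(\mathbb X_n,x')\le kJh/m.\tag{12}$$
Put
$$V^i_j=h^{-1}\max_{0\le v\le\tau}|Z^i_{j\tau+v}-Z^i_{j\tau}-v|.$$
Doob's inequality gives $\mathbb EV^i_j\le3\sqrt{\bar\lambda}$. Hence $\sum_{i,j}V^i_j\le C_1kJ$ with probability at least $0.95$. We assume this inequality and (9).

Whenever $V^i_j\le m-1$, mark the interval $(Z^i_{j\tau},\ Z^i_{j\tau}+Bb+h]$ in the $i$th word. It ends no later than $Z^i_{(j+1)\tau}$. So the marked intervals are disjoint, and each is longer than $\tau/2$. At most $CkJ/m$ pairs $(i,j)$ are unmarked.

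Follow a cheapest sequence of moves from $\mathbb X_n$ to $x'$. A marked interval is *lost* when a move (b) or (c) overwrites or removes one of its letters, or inserts letters inside it.

There are at most $kJ/m$ moves (b), and each loses at most three intervals. Suppose that $n_i$ letters in all are removed from the $i$th word, so that $\sum_in_i\le h\,d(\mathbb X_n,x')\le kJ\tau/m$. An interval lost through a move (c) had at most $n_i$ letters to its right at the start. There are at most $1+2n_i/\tau$ such intervals in the $i$th word. Since $J\ge m$, at most $6kJ/m$ intervals are lost altogether. Let $G$ index the marked intervals that remain.

These intervals occur in $x'$, changed only by moves (a) and translated by amounts $\sigma^i_j$. Each insertion or deletion (b) translates the intervals from some index onward by a common amount, of size at most $h$. We can thus define $\sigma^i_j$ for all $j$, with $\sigma^i_{-1}=0$ and $\sum_{i,j}|\sigma^i_j-\sigma^i_{j-1}|\le kJh$.

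For $t\in\{0,\dots,h-1\}^{kJ}$, let $\gamma_t$ have the set $G$ and the offsets $Z^i_{j\tau}-j\tau+t^i_j$. Let $\gamma'_t$ be obtained by adding $\sigma^i_j$ to these offsets. Both satisfy (7), and they are coarse alignments of $\mathbb X_n$ and of $x'$ respectively. When $t$ is uniform, the offsets of each are uniform modulo $h$. There are at most $kn/h$ moves (a), so (8) and (9) give
$$T^*(x')\ge\mathbb E_tT(\gamma'_t,x')\ge\mathbb E_tT(\gamma_t,\mathbb X_n)-\Delta kn/h\ge r_1^2\big(\mathbb E_tA(\gamma_t)-C/m\big).$$

Let $(i,j)\in G$ and $u=j\tau+v$, with $1\le v\le Bb$. The position $s^i_u$, counted from the start of the window, differs from $v$ by at most $h(V^i_j+1)$. It therefore lies in the column $(j,\lceil v/b\rceil)$, unless $v$ is within $h(V^i_j+1)$ of a multiple of $b$.

By the bound on $\sum V^i_j$, these exceptions form a proportion at most $C/m$ of the $kn$ pairs $(i,u)$. The same is true of the pairs with $(i,j)\notin G$, with $v>Bb$, or with $u>J\tau$. Hence $A(\gamma_t)\ge1-C/m$, and (12) follows.

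*Conclusion.* Under any coupling, (11) and (12) hold together with probability at least $0.7$. For large $m$ they force the two tuples to be at distance more than $kJh/m$. Since $J\ge n/(2\tau)$, the lemma follows. $\square$

### 5.3 Nearby parameters

**Lemma 5.** *The constant $H$ can be chosen, depending only on $K$ and $\nu$, so that for all $\theta,\theta'\in\Theta_a$ and $n\ge C\tau$,*
$$W_n(\theta,\theta')\ge c\,|\theta-\theta'|\,kn/h.$$

**Proof.** We first show that
$$W_n(\theta+v,\theta'+v)\le2W_n(\theta,\theta')\qquad\text{for }v\in[0,\infty)^2.\tag{13}$$
Take two tuples that differ by one move, and let both evolve with parameter $v$. For corresponding letters, use the same lengths, the same copy indicators and the same fresh letters.

After a move (a), the outputs differ in at most one letter. After a move (c), they differ by a suffix of mean length one. After a move (b), they differ by overwriting a segment of mean length at most $\tau$, or by inserting a segment of mean length at most $h$. This takes at most two moves (b) on average. In every case the expected distance is at most twice the cost of the move. The triangle inequality and the semigroup property give (13).

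Let $\xi=\theta'-\theta\ne0$, and let $\xi^+$ and $\xi^-$ be its coordinatewise positive and negative parts. Put $m_0=m(K)$ and $N=\lceil(m_0^5+1)/|\xi|_\infty\rceil$. Consider the points
$$\vartheta_j=\theta+(N-j)\xi^-+j\xi^+,\qquad0\le j\le N.$$
They lie in the set of Lemma 4 with $K'=2K+m_0^5+1$. Each pair $(\vartheta_j,\vartheta_{j+1})$ is a translate of $(\theta,\theta')$ by a nonnegative vector. By (13),
$$W_n(\vartheta_0,\vartheta_N)\le2N\,W_n(\theta,\theta').$$

If the ratio of the values of $r^2$ at $\vartheta_0$ and $\vartheta_N$ lies outside $(3/4,4/3)$, then case (A) of Lemma 4 applies to these two points with $\bar\lambda=K'$. Otherwise $N|\xi_1+\xi_2|<1$, and so $N|\xi_1|\ge m_0^5$. One endpoint then has indel rate $\lambda\le K$, and the other has indel rate at least $m_0^5$. Case (B) applies with $\bar\lambda=K$.

Fix $H$ large enough for both cases. Then $W_n(\vartheta_0,\vartheta_N)\ge ckn/h$. Since $N\le C/|\xi|$, the lemma follows. $\square$

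**Proof of Theorem 1 i).** Let $\theta\ne\theta_0$, and put $\eta=c|\theta-\theta_0|\le1$ with $c$ small. We let $n$ tend to infinity with everything else fixed. By Lemma 5 and Kantorovich duality, there is a $1$-Lipschitz function $F$ with
$$\mathbb E_\theta F(\mathbb X_n)=0,\qquad\mathbb E_0F(\mathbb X_n)\ge3\eta kn/h.$$
Let $\mathcal B_n$ be the set of tuples $x$ with $F(x)\ge2\eta kn/h$ and with all lengths within $n^{2/3}$ of $n$. By Lemma 3 and Chebyshev's inequality, $\mathbb P_0(\mathbb X_n\in\mathcal B_n)\to1$.

Fix a vector $z$ of such lengths, and write $X_{1:z}=(X^i_{1:z_i})_{i\le k}$. The tuples of $\mathcal B_n$ with lengths $z$ have $Q_\theta$-mass at most $\mathbb P_\theta(X_{1:z}\in\mathcal B_n)$. Using moves (c), we have
$$F(X_{1:z})\le\tilde F(\mathbb X_n)+kn^{2/3},\qquad\text{where}\quad\tilde F(x)=F(x)+h^{-1}\sum_i\big||x^i|-n\big|.$$
The function $\tilde F$ is $2$-Lipschitz, and its mean under $\theta$ is $O(\sqrt n)$. By Lemma 3, for large $n$ the above probability is at most $2e^{-\beta n}$, where $\beta=c\eta^2k/h^2$. Summing over $z$ gives
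$$\mathbb E_0\Big[\frac{Q_\theta(\mathbb X_n)}{P^n_{\theta_0}(\mathbb X_n)}\,\mathbf 1\{\mathbb X_n\in\mathcal B_n\}\Big]\le2(3n)^ke^{-\beta n}.$$
Markov's inequality and (2) yield $D(\theta|\theta_0)\ge\beta\ge ckg^2|\theta-\theta_0|^2$. $\square$

## 6 Parameter estimation

**Proof of Theorem 2.** The assumption on $n$ is $n\ge Cg^{-2}$. Lemma 2 therefore bounds the Fisher information by $Cn\Psi$ in every direction. By (2) and Theorem 1 i),
$$\mathrm{KL}(P^n_{\theta_0}\|P^n_\theta)\ge cn\Psi|\theta-\theta_0|^2.$$
Letting $\theta\to\theta_0$ gives the lower bound on the information at interior points of $\Theta_a$. It extends to the boundary by continuity.

Integrating along a segment gives
$$\big\|\sqrt{P^n_\theta}-\sqrt{P^n_{\theta'}}\big\|_2\le C\sqrt{n\Psi}\,|\theta-\theta'|.$$
So there are two points of $\Theta_a$, at distance $c(n\Psi)^{-1/2}$, whose laws are within $1/2$ in total variation. Every estimator has risk at least $c/(n\Psi)$ at one of them.

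For the upper bound we build an estimator from tests, following Le Cam (1973) and Birgé (2006). Put $N=\lfloor n/2\rfloor$ and $\varepsilon=h/\sqrt{kN}$, so that $\varepsilon^2\le C/(n\Psi)$. Let $\mathbb Y=(X^i_{1:N})_{i\le k}$. Take a maximal $\varepsilon$-separated subset of $\Theta_a$.

For each pair of its points $\vartheta,\vartheta'$, Lemma 5 provides a $1$-Lipschitz function $F$ whose means under $P^N_\vartheta$ and $P^N_{\vartheta'}$ differ by at least $c|\vartheta-\vartheta'|kN/h$. The point whose mean is closer to $F(\mathbb Y)$ *beats* the other, with ties broken arbitrarily. Let $\rho(\vartheta)$ be the largest distance from $\vartheta$ to a point that beats it, or zero if there is none. Let $\hat\theta$ minimize $\rho$.

Let $\theta$ be the true parameter, and let $\vartheta$ be a point of the subset within $\varepsilon$ of it. If $\hat\theta\ne\vartheta$, one of them beats the other. In all cases, therefore, $|\hat\theta-\vartheta|\le\rho(\vartheta)$.

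The derivative of the mean of $F(\mathbb X_N)$ is its covariance with the score. Lemmas 2 and 3 therefore give
$$|\mathbb E_\theta F(\mathbb X_N)-\mathbb E_\vartheta F(\mathbb X_N)|\le C\varepsilon kN/h.$$
Using moves (c), we also have
$$|F(\mathbb Y)-F(\mathbb X_N)|\le\Xi\,kN/h,\qquad\text{where}\quad\Xi=\frac1{kN}\sum_i|Z^i_N-N|.$$
Here $\mathbb E_\theta\Xi^2\le2K/N\le C\varepsilon^2$.

Suppose that $\vartheta'$ beats $\vartheta$, and that $|\vartheta'-\vartheta|>C(\varepsilon+\Xi)$ with $C$ large. Then the corresponding $F(\mathbb X_N)$ deviates from its mean by at least $c|\vartheta'-\vartheta|kN/h$. By Lemma 3,
$$\mathbb E_\theta\rho(\vartheta)^2\le C\varepsilon^2+2\sum_{\vartheta'}|\vartheta'-\vartheta|^2e^{-c|\vartheta'-\vartheta|^2/\varepsilon^2}\le C\varepsilon^2.$$

The tuple $\mathbb Y$ is observed unless some sequence has fewer than $N$ letters, and in that case we return any point of $\Theta_a$. For every ancestral length at least $n$, Chebyshev's inequality bounds the probability of this event by $8Kk/n$. This is at most $C\varepsilon^2$, because $h\ge k$. $\square$

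## 7 Discussion

For the TKF91 and Felsenstein81 parametrization on a star, we have replaced the divergence property by a quadratic lower bound of optimal order. When $\lambda$ stays in a fixed compact interval and $k=O(e^{2\alpha})$, the best estimation error for long sequences decreases as $k^{-3/2}$. The order is the same whether or not the ancestral length is known. The product of the pairwise likelihoods retains only a fraction of order $1/k$ of the divergence rate.

The exponent has an analogue in the directed polymer picture of alignment (Hwa and Lässig, 1996): the binding energy of $k$ attracting replicas is proportional to $k(k^2-1)$ (Kardar, 1987). Our proofs do not use this analogy.

Several questions are not settled here. We have matched the lower bound on the divergence near $\theta_0$ and at unit distance, but not uniformly at intermediate distances. For $k\gg e^{2\alpha}$ we have not determined the order. The estimator of Section 6 is not meant for computation, and we have not shown that maximum likelihood attains its risk. Finally, inequality (5) uses the exchangeability of the branches, so trees with inner nodes will need another argument.
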